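# Two Haar Scattering Transforms Suffice: Completeness, Stability and Reconstruction on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haar scattering is a deep network for images and graph data that iterates sums and absolute differences over pairs of coefficients. Chen, Cheng and Mallat showed that $2^J$ transforms of depth $J$ determine almost every signal, and conjectured that a number linear in $J$ is enough. We prove that the minimal number is two. For periodic images, a transform and its translate by one pixel along the diagonal suffice. To determine every signal on $d$ vertices, in contrast, the minimal number of graph transforms is exactly $\lceil (d-1)/(2^{-J}d-1)\rceil$, which exceeds $2^J$. We also prove that every graph transform with $2^J<d$ has a companion such that polylogarithmically many bits per coefficient identify a Gaussian-perturbed signal, with no amplification of the error. At higher precision, the signal is reconstructed in polynomial time.

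**Keywords:** Haar scattering, Graphs, Dyadic chain, Complete representation, Phase retrieval, Rank metric, Lattice reduction

## 1. Introduction

Data on images, sensor networks and social graphs are organized at many scales. A deep network exploits this by merging nearby features layer after layer, and each merge discards information in exchange for invariance. It is therefore natural to ask how many such networks are needed before their joint output determines the input.

Scattering transforms (Mallat, 2012) make this question precise by replacing learned filters with wavelets. Their simplest form on a graph is the Haar scattering of Chen, Cheng and Mallat (2014). A layer groups $d$ coefficients into pairs and replaces each pair $(a,b)$ by $(a+b,|a-b|)$. Two suitable pairings invert one layer for almost every input, and recursion gives a complete family of $2^J$ transforms of depth $J$. Cheng, Chen and Mallat (2016, Section 2.2) conjectured that the number needed grows only linearly in $J$.

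In this paper, we show that it does not grow at all. The argument has three steps.

1. A Haar scattering transform is piecewise orthogonal. Two signals with the same coefficients are related by one of finitely many *transition matrices*.
2. For almost every signal, an ambiguity shared by two transforms must come from the same matrix in both.
3. This matrix commutes with the averaging operators of both hierarchies of clusters, whatever signs were lost. For suitable hierarchies it must be the identity.

Our contributions are the following.

- **(i)** We settle the conjecture with the optimal constant two (Corollary 6). The result includes square cells on periodic grids of any dimension (Theorem 5) and connected cells on Hamiltonian graphs.
- **(ii)** We characterize the families that determine every signal, and find their minimal size (Theorems 4 and 9).
- **(iii)** We prove stable recovery from two transforms below an inverse quasi-polynomial noise level (Theorem 10). A union bound over all sign patterns would give only an exponentially small level.
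- **(iv)** We give a polynomial-time reconstruction algorithm (Theorem 13).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives criteria for completeness and injectivity, and Section 5 constructs minimal families. Sections 6 and 7 treat stability and reconstruction. Section 8 works through a small example, and Section 9 discusses limitations.

## 2. Related Work

**Haar bases on hierarchies.** Orthonormal bases built on nested partitions were studied by Gavish, Nadler and Coifman (2010) and by Zheng, Zhou, Wang and Zhuang (2022). The latter work with chain-based bases, in which the leading vectors at each level span the signals that are constant on its clusters. Lemma 1 verifies this property for every linear piece of a Haar scattering transform.

**Inverting modulus networks.** Bruna, Szlam and LeCun (2014) study recovery from pooling layers, and Mallat and Waldspurger (2015) treat the modulus of Cauchy wavelet transforms. Führ and Getter (2025) bound the stability of phase retrieval by Cheeger constants. Xu et al. (2024) exhibit graph signals with equal wavelet moduli, and obtain a stable inverse by changing the architecture. We leave the architecture unchanged and observe only its last layer.

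**Techniques.** Discarding finitely many proper subspaces is standard in real phase retrieval (Balan, Casazza and Edidin, 2006) and homomorphic sensing (Tsakiris and Peng, 2019). Lemma 11 belongs to the theory of almost invariant subspaces (Wagner, 1998; Kazhdan and Polishchuk, 2021). We believe its proof by submodularity is also known, and claim no novelty for it. Lattice reduction was used to recover lost signs by Andoni, Hsu, Shi and Sun (2017) and Song, Zadik and Bruna (2021), following the analysis of subset sum by Frieze (1986). Here the signs are nested through $J$ layers, so we recover a change of basis instead.

**Most related works.** The bound $2^J$ was proved for graph transforms by Chen, Cheng and Mallat (2014), and for free pairings by Cheng, Chen and Mallat (2016, Theorem 2.2). Both proofs invert one layer at a time, which doubles the family at every layer. We know of no later improvement.

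## 3. Preliminaries

### 3.1 Chains

Let $V$ be a set of $d=2^n$ vertices, with $n\ge2$, and let $1\le J\le n$. We write $e_v$ for the standard basis of $\mathbb R^V$, $\mathbf 1_C$ for the indicator of $C$, $\mathbf 1=\mathbf 1_V$, and $\|\cdot\|$ for the Euclidean norm. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$.

A *chain* $\mathcal C$ of depth $J$ is a sequence of partitions $\mathcal P_0,\dots,\mathcal P_J$ of $V$. The cells of $\mathcal P_0$ are singletons, and each cell $C\in\mathcal P_j$ is the union of two cells $C_0,C_1\in\mathcal P_{j-1}$. The cells of $\mathcal P_J$ are called *blocks*.

Let $P_j$ be the orthogonal projection that averages a signal over each cell of $\mathcal P_j$. For a block $B$, let $D_B$ be multiplication by $\mathbf 1_B$. The matrix $\sigma=2P_1-I$ is the permutation that exchanges the two vertices of each cell of $\mathcal P_1$. Objects attached to a second chain $\mathcal C'$ carry a prime.

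### 3.2 Haar Scattering

The coefficients at layer $j$ are indexed by a cell $C\in\mathcal P_j$ and a word in $\{0,1\}^j$. Starting from $S_0x=x$, define
$$
S_jx(C,q0)=\frac{S_{j-1}x(C_0,q)+S_{j-1}x(C_1,q)}{\sqrt2},\qquad
S_jx(C,q1)=\frac{|S_{j-1}x(C_0,q)-S_{j-1}x(C_1,q)|}{\sqrt2}. \tag{1}
$$
The *Haar scattering transform* of the chain is $S=S_J$. In a *free* transform, each layer may pair the $d$ current coefficients arbitrarily. Transforms of chains are a special case.

A family of transforms is *complete* if, for almost every $x\in\mathbb R^V$, no other signal in $\mathbb R^V$ has the same coefficients under all of them. It is *injective* if this holds for every $x$. A single transform is never complete, since exchanging the two vertices of a first-layer pair does not change its output.

### 3.3 Linear Pieces

A *sign pattern* $s$ assigns a sign to each of the $Jd/2$ absolute values in (1). Replacing each absolute value by multiplication with its sign gives an orthogonal matrix $M_s$. The entries of $2^{J/2}M_s$ lie in $\{0,\pm1\}$. If $s(x)$ records the signs of the differences that occur on input $x$, with $+1$ at zero, then $Sx=M_{s(x)}x$.

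Let $\Pi_j$ be the coordinate projection onto the outputs $(B,q)$ with $q_1=\dots=q_j=0$. Let $E_B$ be the coordinate projection onto the outputs of the block $B$.

**Lemma 1.** *For every sign pattern $s$, level $j$ and block $B$,*
$$
M_sP_j=\Pi_jM_s,\qquad M_sD_B=E_BM_s,\qquad M_s\mathbf 1=2^{J/2}\sum_{B\in\mathcal P_J} e_{(B,0\cdots0)}. \tag{2}
$$

*Proof.* The coefficient $(C,0\cdots0)$ at layer $j$ is $2^{-j/2}\langle x,\mathbf 1_C\rangle$, whatever the signs. The first $j$ layers form an orthogonal map, so they send the range of $P_j$ onto the span of these coordinates. Later layers act separately on the coordinates with each prefix of length $j$. This proves the first identity, and the case $j=J$ gives the third. The second holds because no layer mixes different blocks. ∎

A *transition matrix* of the chain is a matrix $U=M_t^\top M_s$, where $s,t$ are sign patterns.

**Lemma 2.** *Every transition matrix $U$ is orthogonal, commutes with all $P_j$ and $D_B$, and fixes $\mathbf 1$. The matrix $2^JU$ has integer entries. For all signals $x,\tilde x$,*
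$$
\|Sx-S\tilde x\|=\|Ux-\tilde x\|,\qquad U=M_{s(\tilde x)}^\top M_{s(x)}. \tag{3}
$$

*Proof.* The projections $\Pi_j,E_B$ and the vector $M_s\mathbf 1$ in (2) do not depend on $s$. This gives the commutation relations and $U\mathbf 1=\mathbf 1$. The other claims hold because each $M_s$ is orthogonal and $2^{J/2}M_s$ is integral. ∎

## 4. Characterization of Complete and Injective Families

Fix a finite family of chains of depth $J$. Let $\mathcal A$ be the matrix algebra generated by the operators $P_j$ and $D_B$ of all these chains.

### 4.1 Almost Every Signal

**Theorem 3.** *Consider the following statements.*

- *(i) $\mathcal A\mathbf 1=\mathbb R^V$.*
- *(ii) The identity is the only matrix that commutes with $\mathcal A$ and fixes $\mathbf 1$.*
- *(iii) The identity is the only transition matrix common to all the chains.*
- *(iv) The family is complete, and its exceptional signals lie in a finite union of proper subspaces.*

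*Then (i)$\iff$(ii)$\implies$(iii)$\implies$(iv).*

*Proof.* (i)$\implies$(ii). Such a matrix $U$ satisfies $UA\mathbf 1=AU\mathbf 1=A\mathbf 1$ for all $A\in\mathcal A$.

(ii)$\implies$(i). The generators of $\mathcal A$ are symmetric and preserve $\mathcal A\mathbf 1$. The orthogonal projection onto $\mathcal A\mathbf 1$ therefore commutes with them. It also fixes $\mathbf 1$, so it is the identity.

(ii)$\implies$(iii). This follows from Lemma 2.

(iii)$\implies$(iv). Let $Z$ be the union of the kernels of $U-U'$, over all distinct transition matrices $U,U'$ of chains in the family. Suppose $x\notin Z$ and $\tilde x$ has the same coefficients as $x$. By (3), each chain has a transition matrix that sends $x$ to $\tilde x$. These matrices coincide because $x\notin Z$. Hence they equal $I$, and $\tilde x=x$. ∎

We call a family *rigid* if it satisfies (i). The last implication uses only that each transform has finitely many orthogonal pieces, so its argument also applies to free transforms.

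### 4.2 Every Signal

For injectivity, the nonlinear coefficients give no help.

**Theorem 4.** *The following statements are equivalent.*

- *(i) The family is injective, and its inverse is Lipschitz.*
- *(ii) The family is injective on signals with positive entries.*
- *(iii) The indicators of the blocks of all the chains span $\mathbb R^V$.*

*Proof.* (i)$\implies$(ii) is immediate. (iii)$\implies$(i) holds because the numbers $2^{-J/2}\langle x,\mathbf 1_B\rangle$ are among the coefficients.

(ii)$\implies$(iii). Suppose $u\ne0$ is orthogonal to every block indicator. For small $\epsilon>0$, the signals $\mathbf 1\pm\epsilon u$ are positive and have equal block sums. A coefficient $S_j(C,0\cdots01)$ is the absolute difference of sums over two cells of equal size, up to normalization. It therefore takes the same value on both signals. Every output with a nonzero word is computed from such coefficients, so all outputs agree. ∎

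**Remark.** If $J=n$, the same argument shows that no family of chains distinguishes a signal from its reflection about its mean. Completeness for chains therefore requires $J<n$.

## 5. Construction of Minimal Families

### 5.1 Translated Chains on Grids

Let $V=\mathbb Z_m^\nu$, where $m$ is a power of two. In a *box chain*, each $\mathcal P_j$ is the regular tiling by translates of a box with lowest corner $0$, and each layer doubles one side of the box. The usual chain for images alternates between the two sides.

**Theorem 5.** *Let $\mathcal C$ be a box chain whose blocks have all sides at most $m/2$. Let $\mathcal C'$ be its translate by $(1,\dots,1)$. Then $(\mathcal C,\mathcal C')$ is rigid, and hence complete.*

*Proof.* We use the following corner property. Suppose $v_h=0$ in every direction $h$ in which the level-$j$ cells have side greater than one. Then the level-$j$ cell of one chain containing $v$ meets the block of the other chain containing $v$ only in $v$. Indeed, in each such direction, the cells of $\mathcal C$ containing $v$ begin at $0$, those of $\mathcal C'$ end at $0$, and all have length at most $m/2$.

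Put $X=\mathcal A\mathbf 1$. Number the directions that are doubled at least once as $1,\dots,p$, in the order of their first doubling. Let $a_i$ be the unit step in direction $i$, and let $T_i$ be the subgroup generated by $a_1,\dots,a_i$. We prove by induction on $i$ that
$$
e_w\in X\quad\Longrightarrow\quad e_v\in X\ \text{ for all } v\in w+T_i. \tag{4}
$$

The case $i=0$ is trivial. Let $j$ be the first layer that doubles direction $i$, so that each level-$(j-1)$ cell lies in a coset of $T_{i-1}$. Assume $e_w\in X$. By induction, $X$ contains all signals supported on $w+T_{i-1}$.

Choose either sign, and let $v$ be the point of $w\pm a_i+T_{i-1}$ whose first $i-1$ coordinates vanish. One of the two chains pairs the coordinate values $w_i$ and $w_i\pm1$ at layer $j$. In that chain, the level-$j$ cell containing $v$ has children $Q\ni v$ and $\tilde Q\subseteq w+T_{i-1}$. Using the projection $P_j$ of that chain,
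$$
\mathbf 1_Q=2P_j\mathbf 1_{\tilde Q}-\mathbf 1_{\tilde Q}\in X.
$$
Multiplying by a block indicator of the other chain gives $e_v\in X$, by the corner property. By induction, $X$ contains all signals supported on $w\pm a_i+T_{i-1}$. Repeating this step proves (4).

Finally, each coset of $T_p$ contains a point $v$ with $v_1=\dots=v_p=0$. The corner property at level $J$ gives $e_v=D_BD_{B'}\mathbf 1\in X$. By (4), $X=\mathbb R^V$. ∎

**Corollary 6.** *Every chain of depth $J<n$ belongs to a rigid pair. For $n\ge3$ and every $1\le J\le n$, the minimal size of a complete family of free transforms of depth $J$ is two.*

*Proof.* List the vertices so that all cells of the chain are dyadic intervals of $\mathbb Z_d$. Theorem 5 with $\nu=1$ applies to this chain and its shift by one. This proves both claims for $J<n$.

For $J=n$, take this pair at depth $n-1$. Add to each transform a layer that pairs $(B,q0)$ with $(B,q1)$. Since $n\ge3$, paired coefficients have the same block and the same first letter. Transition matrices therefore still commute with $P_1$ and the $D_B$.

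A common transition matrix $U$ thus commutes with $\sigma$, $\sigma'$ and $D_BD_{B'}=e_0e_0^\top$, where $B,B'$ are the blocks containing $0$. Hence $Ue_0=\pm e_0$. Since $\sigma,\sigma'$ generate a transitive group, $U=\pm I$. For almost every $x$, the only possible competitor is therefore $-x$.

One output is proportional to the sum of the coefficients $(B,0\cdots00)$ and $(B,0\cdots01)$. The first is odd in $x$ and the second is even. This output separates $x$ from $-x$ unless $\langle x,\mathbf 1_B\rangle=0$. ∎

If a graph has a Hamiltonian cycle, listing its vertices along the cycle gives a complete pair of chains of any depth $J<n$ in which every cell is connected.

### 5.2 Separating Pairs

A pair of chains is *$\ell$-separating* if the following holds for all vertices $u\ne v$. There is a product $w$ of at most $\ell$ factors $\sigma,\sigma'$ such that $wu$ and $wv$ lie in different blocks of at least one chain. The empty product is allowed. This condition involves only the first and last partitions.

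Following Cheng, Chen and Mallat (2016), the first pairings are *interlaced* if their union is a single cycle.

**Proposition 7.**

- *(a) Every $\ell$-separating pair is rigid.*
- *(b) Suppose the first pairings are interlaced. Then the pair is $\ell$-separating for some $\ell$, unless a nonidentity permutation commutes with $\sigma,\sigma'$ and preserves every block.*
- *(c) Every chain of depth $J<n$ belongs to a $13n$-separating pair. If $d\ge4^J$, it belongs to a $0$-separating pair.*

*Proof.* (a) The diagonal matrices $w^{-1}D_Bw$ lie in $\mathcal A$ and separate the vertices. Hence $\mathcal A$ contains every diagonal matrix.

(b) The group generated by $\sigma,\sigma'$ is dihedral of order $d$ and acts simply transitively. If no product $w$ separates $u$ and $v$, then $wu\mapsto wv$ defines a permutation of the stated kind.

(c) If $d\ge4^J$, arrange the blocks as the rows of $2^J\times2^J$ arrays. Take the columns as the blocks of $\mathcal C'$.

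For the general claim with $n\le6$, use the shift of Corollary 6. A product of at most $d/2\le13n$ factors moves $u$ to $0$, and $\{0\}$ is the intersection of two blocks.

For $n\ge7$, put $h=d/2$ and $b=6n+2\le h$. We first find a balanced cyclic binary word of length $h$ whose $2h$ windows of length $b$, read in either direction, are all distinct. Choose the bits independently and uniformly. Equality of two different directed windows ties each of at least $b-2$ positions to another position. It thus has probability at most $2^{-(b-2)/2}=d^{-3}$. Some two windows coincide with probability at most $1/(2d)$, while the word is balanced with probability at least $1/(h+1)$. The required word therefore exists.

Color half of the blocks $0$ and the others $1$. Arrange the cells of $\mathcal P_1$ cyclically so that their colors spell this word. Let $\sigma'$ join the second vertex of each cell to the first vertex of the next, and complete $\mathcal C'$ arbitrarily. The colors of $(\sigma'\sigma)^iv$, for $0\le i<b$, form a directed window that identifies $v$. Hence $\ell=2(b-1)\le13n$ suffices. ∎

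For free transforms with arbitrary pairings, a relabeling is enough when $d$ is large.

**Proposition 8.** *Let $S,S'$ be any free transforms of depth $J$, and let $d\ge2^{4J+1}$. There is a permutation $\pi$ of the inputs such that $(S,S'\circ\pi)$ determines almost every positive signal among all positive signals.*

*Proof.* For each transform, join two inputs if some output depends on both. This graph has maximum degree less than $4^J$, and it contains the off-diagonal support of every transition matrix. Sauer and Spencer (1978) proved that two graphs on $d$ vertices can be placed edge-disjointly if the product of their maximum degrees is less than $d/2$. After this relabeling, a common transition matrix is diagonal and orthogonal. If it sends a positive signal to a positive signal, it is the identity. We conclude as in Theorem 3. ∎

### 5.3 Minimal Injective Families

**Theorem 9.** *For $1\le J<n$, the minimal size of an injective family of chains of depth $J$ is*
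$$
\left\lceil\frac{d-1}{2^{-J}d-1}\right\rceil .
$$
*In particular, it equals $2^J+1$ when $d\ge4^J$.*

*Proof.* Put $k=n-J$. The block indicators of one chain span a space of dimension $2^k$ containing $\mathbf 1$. By Theorem 4, an injective family of size $T$ has $1+T(2^k-1)\ge d$.

For the converse, identify $V$ with $\mathbb F_2^n$. Given a $k$-dimensional subspace $Y$, take a chain whose blocks are the cosets of $Y^\perp$. Its block indicators span the characters indexed by $Y$. It therefore suffices to cover $\mathbb F_2^n$ by $c(n)=\lceil(2^n-1)/(2^k-1)\rceil$ subspaces of dimension $k$.

This covering number is known (Etzion and Vardy, 2011). We recall a construction, by induction on $n\ge k$ with $k$ fixed. The case $n=k$ is trivial. Otherwise, let $K$ be the field with $2^{n-k}$ elements.

If $n<2k$, map $\mathbb F_2^n$ linearly onto $K^2$. The preimages of the lines through the origin give $2^{n-k}+1=c(n)$ suitable subspaces.

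If $n\ge2k$, write $\mathbb F_2^n=K\times K_0$, where $K_0\subseteq K$ has dimension $k$. The subspaces $\{(au,u):u\in K_0\}$, for $a\in K$, cover everything outside $K\times\{0\}$. Covering the remainder by induction gives $2^{n-k}+c(n-k)=c(n)$ subspaces in total. ∎

## 6. Stability of Two Transforms

By Theorem 9, two chains never have a globally Lipschitz inverse. We therefore consider an arbitrary signal $x_0$ with a Gaussian perturbation,
$$
x=x_0+\tau g,\qquad g\sim N(0,I),\quad\tau>0. \tag{5}
$$

**Theorem 10.** *Let $(\mathcal C,\mathcal C')$ be $\ell$-separating, let $x$ follow (5), and let $0<\delta<1$. Put*
$$
\varepsilon=\delta^2\,\tau\, d^{-c(\ell+1)J},\qquad c=4040.
$$
*With probability at least $1-\delta$, every $\tilde x\in\mathbb R^V$ with $\|Sx-S\tilde x\|\le\varepsilon$ and $\|S'x-S'\tilde x\|\le\varepsilon$ satisfies*
$$
\|x-\tilde x\|=\|Sx-S\tilde x\|.
$$

Thus, if each transform is observed with error at most $\eta\le\varepsilon/2$, every signal that fits the observations within $\eta$ lies within $2\eta$ of $x$. By Proposition 7, every chain with $J<n$ has a companion for which
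$$
\log(\tau/\varepsilon)=O\bigl(J\log^2d+\log(1/\delta)\bigr).
$$
When $d\ge4^J$, the first term improves to $J\log d$.

The proof groups pairs of transition matrices by the rank of their difference. Two lemmas show that few pairs have small rank.

**Lemma 11.** *Let $G$ be a group of sign matrices such that, for all $u\ne v$, some $\gamma\in G$ has $\gamma_{uu}\ne\gamma_{vv}$. Let $U$ be orthogonal, with $\operatorname{rank}(U\gamma-\gamma U)\le k$ for all $\gamma\in G$. Then $\operatorname{rank}(U-\Delta)\le6k$ for some sign matrix $\Delta$.*

*Proof.* Let $G$ act on both components of $\mathbb R^V\oplus\mathbb R^V$, and let $W=\{(x,Ux):x\in\mathbb R^V\}$. For subspaces $X,Y$, define
$$
\operatorname{dist}(X,Y)=\dim X+\dim Y-2\dim(X\cap Y),\qquad
f(X)=\frac1{|G|}\sum_{\gamma\in G}\operatorname{dist}(X,\gamma W).
$$
The hypothesis gives $f(W)\le2k$. Since $(X\cap Y)+(X'\cap Y)\subseteq(X+X')\cap Y$, we have
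$$
f(X+X')+f(X\cap X')\le f(X)+f(X').
$$
The minimizers of $f$ are therefore closed under intersection, and there is a smallest one, $X_0$. As $f$ is $G$-invariant, so is $X_0$. Hence $\operatorname{dist}(X_0,W)=f(X_0)\le2k$. Let $a$ and $b$ be the codimensions of $X_0\cap W$ in $W$ and $X_0$ respectively, so that $a+b\le2k$.

The linear span of $G$ is the algebra of all diagonal matrices. Thus $X_0=\bigoplus_vX_v$, with $X_v\subseteq\mathbb Re_v\oplus\mathbb Re_v$. Let $Z=\{v:(0,e_v)\in X_0\}$. The span of these vectors meets $W$ only in $0$, so $|Z|\le b$. For $v\notin Z$, the space $X_v$ lies in a line spanned by some $(e_v,\lambda_ve_v)$.

Let $\Lambda=\operatorname{diag}(\lambda_v)$, with $\lambda_v=1$ on $Z$. If $(x,Ux)\in X_0$, then $(U-\Lambda)x$ is supported on $Z$. Therefore $\operatorname{rank}(U-\Lambda)\le a+b\le2k$.

Finally, $\Lambda^2-I=\Lambda^\top\Lambda-U^\top U$ has rank at most $4k$. Changing at most $4k$ entries of $\Lambda$ gives the required $\Delta$. ∎

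**Lemma 12.** *Fix a chain, a matrix $A$ and an integer $k\ge1$. At most $d^{28kJ}$ pairs $(\Delta,t)$ of a sign matrix and a sign pattern satisfy $\operatorname{rank}(M_t\Delta-A)\le k$.*

*Proof.* Call such pairs admissible, and regard $\Delta$ as the signs of layer $0$. Fix $0\le i\le J$. We show that, once the signs before layer $i$ are fixed, layer $i$ has at most $d^{14k}$ admissible choices. Multiplying over the $J+1\le2J$ layers then proves the lemma.

Fix one admissible pair with the given earlier signs, and compare it with any other such pair. Let $\theta$ be the coordinatewise product of their signs at layer $i$, extended by $+1$ on the sum coordinates. Put $\Theta=\operatorname{diag}\theta$. The two matrices can be written as $NF$ and $\tilde N\Theta F$, where $F$ is orthogonal and $N,\tilde N$ consist of the layers after $i$. Hence
$$
\operatorname{rank}(N-\tilde N\Theta)\le2k. \tag{6}
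$$

For $j\ge i$, $C\in\mathcal P_j$ and $q\in\{0,1\}^i$, consider the set of layer-$i$ coordinates
$$
K(C,q)=\{(C^*,q):C^*\in\mathcal P_i,\ C^*\subseteq C\}.
$$
These sets form a binary forest whose roots are the sets $K(B,q)$.

The row of $N-\tilde N\Theta$ indexed by $(B,q0\cdots0)$ is $2^{-(J-i)/2}(1-\theta)\mathbf 1_{K(B,q)}$. These rows have disjoint supports. By (6), $\theta$ is identically $1$ outside at most $2k$ roots.

Call a set *mixed* if $\theta$ is not constant on it. For $j>i$, let $Q_j$ average over the sets $K(C,q)$ of level $j$, and let $\Pi$ project onto the outputs with $q_{i+1}=\dots=q_j=0$. Apply Lemma 1, separately for each prefix of length $i$, to the chain induced on $\mathcal P_i$. This gives
$$
N^\top\Pi N=\tilde N^\top\Pi\tilde N=Q_j.
$$
By (6), $Q_j-\Theta Q_j\Theta$ has rank at most $4k$. This matrix is block diagonal, and each mixed set contributes a block of rank two. So each level has at most $2k$ mixed sets.

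To encode $\theta$, list the exceptional roots and label each as positive, negative or mixed. Then label the two children of every mixed set, recursively. At most $2k+4kJ\le6kJ$ labels are used. The number of choices is at most $(d+1)^{2k}3^{6kJ}\le d^{4k}d^{10k}$. ∎

*Proof of Theorem 10.* **Counting pairs.** Fix patterns $s,s'$ of the two chains. For patterns $t,t'$, put
$$
U=M_t^\top M_s,\qquad U'=(M'_{t'})^\top M'_{s'}.
$$
We claim that, for $r\ge1$,
$$
\#\{(t,t'):\operatorname{rank}(U-U')=r\}\le\Gamma^r,\qquad\Gamma=d^{4032(\ell+1)J}. \tag{7}
$$

Suppose the rank is $r$, and write $\kappa(A)=\operatorname{rank}(UA-AU)$. Then $\kappa(A_1A_2)\le\kappa(A_1)+\kappa(A_2)$, and $\kappa(A)\le2r$ whenever $A$ commutes with $U'$.

Let $\mathcal Y$ consist of the products of two sign matrices, one constant on the blocks of $\mathcal C$ and one constant on those of $\mathcal C'$. By Lemma 2, $\kappa\le2r$ on $\mathcal Y\cup\{\sigma,\sigma'\}$. Let $G$ be generated by the matrices $w^{-1}Yw$, where $Y\in\mathcal Y$ and $w$ is a product of at most $\ell$ factors $\sigma,\sigma'$. This group of sign matrices separates the vertices.

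The products $w$ fall into two alternating sequences, each of the form $w_0=I$, $w_i=\sigma_iw_{i-1}$ with $\sigma_i\in\{\sigma,\sigma'\}$. Every element of $G$ is therefore a product of two expressions of the form
$$
\prod_{i=0}^{\ell}w_i^{-1}Y_iw_i=Y_0\,\sigma_1Y_1\cdots\sigma_\ell Y_\ell\,w_\ell,\qquad Y_i\in\mathcal Y.
$$
Each has at most $3\ell+1$ factors from $\mathcal Y\cup\{\sigma,\sigma'\}$. Hence $\kappa\le12(\ell+1)r$ on $G$.

Lemma 11 gives a sign matrix $\Delta$ with
$$
\operatorname{rank}(M_s-M_t\Delta)=\operatorname{rank}(U-\Delta)\le72(\ell+1)r.
$$
By Lemma 12, there are at most $d^{2016(\ell+1)Jr}$ possible patterns $t$. The same bound holds for $t'$ by symmetry, which proves (7).

**Fixing the true signs.** Put $\rho=\delta\tau/(2d^4)$. Write $x=y+z$, with independent $y\sim N(x_0,(\tau^2-\rho^2)I)$ and $z\sim N(0,\rho^2I)$. Each coordinate of $y$ has density at most $1/\tau$.

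Consider (1) without the factors $1/\sqrt2$. The two terms of each sum or difference depend on disjoint cells, so they are independent on input $y$. Adding or subtracting an independent variable does not increase a density bound, and an absolute value at most doubles it. Every difference thus has density at most $d/(2\tau)$.

Replacing $y$ by $y+z$ changes a difference by at most $\|z\|_1$. Its sign changes with probability at most $(d/\tau)\,\mathbb E\|z\|_1\le d^2\rho/\tau$. The two chains contain $Jd\le d^2$ differences. With probability at least $1-\delta/2$, the signals $x$ and $y$ therefore have the same patterns in both chains.

**Union bound.** Condition on $y$, and let $s,s'$ be its patterns. If $U-U'$ has rank $r\ge1$, then Lemma 2 gives an $r\times r$ minor of absolute value at least $2^{-Jr}$. Conditioning also on the coordinates of $z$ outside the columns of this minor, we obtain
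$$
\mathbb P\bigl(\|(U-U')(y+z)\|\le2\varepsilon\mid y\bigr)\le\left(\frac{4\varepsilon\,2^J}{\rho\sqrt{2\pi}}\right)^r\le\left(\frac{2d\varepsilon}{\rho}\right)^r.
$$
Our choice of $\varepsilon$ gives $2d\varepsilon\Gamma/\rho\le\delta/4$. Summing over $r$ with (7), we find that with probability at least $1-\delta/2$,
$$
\|(U-U')x\|>2\varepsilon\quad\text{for all }t,t'\text{ with }U\ne U'. \tag{8}
$$

Assume both events hold, and let $t,t'$ be the patterns of $\tilde x$. By (3), both $Ux$ and $U'x$ are within $\varepsilon$ of $\tilde x$. Then (8) forces $U=U'$. The pair is rigid by Proposition 7, so $U=I$. Equation (3) now gives the result. ∎

## 7. Polynomial-Time Reconstruction

Let $(\mathcal C,\mathcal C')$ be any rigid pair. Consider the unknown integer matrices
$$
H=2^{J/2}M_{s(x)},\qquad H'=2^{J/2}M'_{s'(x)}.
$$
The unnormalized coefficients are $(Hx,H'x)\in\mathbb R^{2d}$. Their integer relations reveal $R=H'H^{-1}$, and rigidity then determines $H$ through linear equations.

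We use the following result of Lenstra, Lenstra and Lovász (1982, Propositions 1.12 and 1.26). Given an integer lattice of rank $m$, one can compute a reduced basis in polynomial time. If the lattice contains $k$ independent vectors of norm at most $\lambda$, then the first $k$ reduced basis vectors have norm at most $2^{(m-1)/2}\lambda$.

**Algorithm 1 (Reconstruction from two transforms).**

*Input:* a positive integer $L$ and a vector $y\in\mathbb Z^{2d}$ with $\|y-L(Hx,H'x)\|_\infty\le1$.

1. Compute a reduced basis of the lattice $\{(z,\langle z,y\rangle):z\in\mathbb Z^{2d}\}$.
2. Write the $z$-parts of its first $d$ vectors as $(a_i,b_i)\in\mathbb Z^d\times\mathbb Z^d$. Solve $R^\top b_i=-a_i$, for $1\le i\le d$.
3. Solve the following linear equations for a matrix $X$, over all levels and blocks:
$$
XP_j=\Pi_jX,\qquad XD_B=E_BX,\qquad X\mathbf 1=2^J\sum_Be_{(B,0\cdots0)},
$$
$$
RXP'_j=\Pi'_jRX,\qquad RXD_{B'}=E'_{B'}RX.
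$$
4. Return $\hat x=L^{-1}X^{-1}(y_1,\dots,y_d)^\top$.

**Theorem 13.** *Let $x$ follow (5), and let $0<\delta<1$. Put $\beta=2^{d+1}d^2$, and suppose*
$$
L\ge\frac{(3d\beta)^{d+1}}{\tau\delta}.
$$
*With probability at least $1-\delta$, for every valid input $y$, Algorithm 1 finds $X=H$ and returns $\hat x$ with $\|\hat x-x\|\le\sqrt d/L$. Its running time is polynomial in the length of the input.*

*Proof.* For a fixed nonzero $u\in\mathbb Z^d$, the probability that $|\langle u,x\rangle|\le2d\beta/L$ is at most $2d\beta/(L\tau)$. There are at most $(3d\beta)^d$ integer vectors with $\|u\|_\infty\le d\beta$. With probability at least $1-\delta$, therefore,
$$
L|\langle u,x\rangle|>2d\beta\quad\text{for all }u\in\mathbb Z^d\text{ with }0<\|u\|_\infty\le d\beta. \tag{9}
$$
We assume this event.

Call $z=(a,b)$ a relation if $H^\top a+H'^\top b=0$. The $d$ vectors $(HH'^\top e_i,-2^Je_i)$ are independent integer relations of norm at most $\sqrt2\,d$. For a relation, $|\langle z,y\rangle|\le\|z\|_1$. The corresponding lattice vectors thus have norm at most $\sqrt2\,d\sqrt{1+2d}\le2d^2$. It follows that the first $d$ reduced basis vectors have norm at most $\beta$.

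Let $z=(a,b)$ come from one of these basis vectors, and put $u=H^\top a+H'^\top b$. Then
$$
\|u\|_\infty\le\|z\|_1\le d\beta,\qquad L|\langle u,x\rangle|\le|\langle z,y\rangle|+\|z\|_1\le2d\beta.
$$
By (9), $u=0$. Hence $a_i=-(H'H^{-1})^\top b_i$ for all $i$. The pairs $(a_i,b_i)$ are independent, so the $b_i$ are independent. Step 2 therefore finds $R=H'H^{-1}$.

By Lemma 1, $H$ solves the equations in Step 3. For any solution $X$, the matrix $U=H^{-1}X=H'^{-1}RX$ commutes with the generators of $\mathcal A$ and fixes $\mathbf 1$. By Theorem 3, $U=I$, so $X=H$.

The error bound follows from $\|H^{-1}\|\le1$. All steps after the lattice reduction solve rational linear systems of polynomial size. ∎

## 8. Toy Example

Let $V=\mathbb Z_8$ and $J=2$, with the following chains.

| Chain | First pairing | Blocks |
|---|---|---|
| $\mathcal C$ | $\{0,1\},\{2,3\},\{4,5\},\{6,7\}$ | $\{0,1,2,3\},\{4,5,6,7\}$ |
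| $\mathcal C'$ | $\{1,2\},\{3,4\},\{5,6\},\{7,0\}$ | $\{1,2,3,4\},\{5,6,7,0\}$ |

On the first block of $\mathcal C$, the inputs $(5,6,8,12)$ and $(3.5,7.5,9.5,10.5)$ both have unnormalized coefficients $(31,9,5,3)$. The ambiguities of one transform are thus not limited to permutations.

The two blocks containing $0$ meet only there, so $e_0\in\mathcal A\mathbf 1$. Applying $\sigma$ and $\sigma'$ alternately produces $e_1,\dots,e_7$. The pair is therefore complete.

The signal $u(v)=(-1)^v$ has zero sum on all four blocks, so the pair does not distinguish $\mathbf 1+u/2$ from $\mathbf 1-u/2$. By Theorem 9, seven chains are needed to remove all exceptions.

## 9. Discussion

Two Haar scattering transforms determine almost every signal, while more than $2^J$ chains are needed to determine every signal.

**Choice of chains.** The separation condition places no restriction on the intermediate layers, so these can be learned from data. The noise level in Theorem 10 does depend on the pair. Translated chains need not be $\ell$-separating for small $\ell$, and we do not claim a quasi-polynomial bound for them. The upper bound in Theorem 9 does not require cells to be connected, whereas its lower bound holds on every graph.

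**Precision.** Theorem 10 needs only polylogarithmically many bits for suitable pairs, but its constant is large and it supplies no efficient decoder. Algorithm 1 is efficient, but uses $O(d^2+\log(1/(\tau\delta)))$ bits of precision. Whether two transforms can be inverted in polynomial time from polylogarithmic precision remains open.
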